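# Optimal control of planar quasi-variational systems with pointwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quasi-variational inequalities for symmetric linear elliptic systems with Hölder coefficients in a plane domain. The admissible set depends pointwise on the state, through finitely many convex inequalities imposed in the domain or on its boundary. We assume a uniform Slater condition, and a completely-S condition on a matrix built from the constraints and the logarithmic part of the fundamental solution. No compactness, order or smallness assumption is made on the constraint map. We prove that solutions are continuous on the constrained set and that bounded sets of solutions are relatively compact in the energy norm. Solutions exist in the coercive case and, under a recession condition, in the semi-coercive case. Tracking-type control problems have an optimal solution as soon as they have an admissible pair. For constant coefficients and smooth, nondegenerate interior constraints that depend on the state only, the matrix condition is sharp for stability, up to the case of equality. The control theorem is false in dimension three.

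**Keywords** Optimal control · Quasi-variational inequalities · Elliptic systems · Completely-S matrices · Coulomb friction

## 1 Introduction

Adly, Bergounioux and Ait Mansour [1] proved the existence of solutions to control problems of the form

$$(\mathcal P)\qquad \min\{J(y,u),\ y\in\mathcal T(Bu),\ u\in U_{ad}\},$$

where $\mathcal T(f)$ is the solution set of the quasi-variational inequality (QVI)

$$y\in K(y),\qquad \langle Ay-f,z-y\rangle\ge0\quad\forall z\in K(y).\tag{1.1}$$

They assume that $A$ is strongly monotone and that $K(y_n)$ Mosco-converges to $K(y)$ whenever $y_n\rightharpoonup y$. In their conclusion they point out that this excludes semi-coercive operators and pointwise constraints, and they suggest replacing compactness by monotonicity.

Later work on obstacle-type QVIs relies mainly on increasing obstacle maps [2,10], on complete continuity [2,3], or on a small Lipschitz constant [3,19]. For a vector state, such as the displacement of an elastic body, none of these is available in general.

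We show that in the plane none of them is needed. We consider elliptic systems with constraints

$$K(y)=\{z\mid G_k(x,y(x),z(x))\le0,\ k=1,\dots,N\},$$

where the $G_k$ are convex in $z$ and satisfy a uniform Slater condition. A reaction $\gamma$ concentrated on a spot of radius $r$ moves the state there by about $-\Lambda\gamma\log(1/r)$, where the matrix $\Lambda$ depends only on the operator. Weak closedness can fail if this displacement pushes the state onto the very constraints that produce $\gamma$, because many tiny contact spots can then sustain themselves. For $C^1$ constraints, this is excluded when the matrix

$$Q_{kl}=\nabla_\zeta\,[G_k(x,\zeta,\zeta)]\cdot\Lambda(x)\,\nabla_zG_l(x,\zeta,\zeta),\qquad k,l\text{ active},\tag{1.2}$$

is *completely-S*. We prove that this finite-dimensional condition rules out every loss of compactness in bounded sets of solutions. In particular, the Mosco convergence assumed in [1] holds automatically along weakly convergent sequences of solutions.

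The closest earlier result we know is due to Ballard and Iurlano [5]. They solve the plane Signorini problem with Coulomb friction, for any friction coefficient in the isotropic case, by showing that the associated operator is of Leray–Lions type. In our setting that problem has a single constraint and a half-plane as feasible set. We allow any number of constraints and nonconvex feasible sets with corners. Oblique reflection in convex sets, for a single diffusion generator, is studied in [9].

Several ideas are borrowed. Completely-S matrices govern the Skorokhod problem in an orthant [6,16,21], and the induction over faces in Lemma 3 is adapted from that theory. Our Slater condition acts like the one-sided condition for diagonal systems with quadratic growth, which gives regularity in the plane [14,20] but not in dimension three [17]. The counterexamples use the perforation mechanism of Cioranescu and Murat [11].

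Section 2 sets up the problem and proves an oscillation inequality. Section 3 contains the compactness argument and the existence theorem. Section 4 treats stability and sharpness. Section 5 deals with $(\mathcal P)$ and with examples.

## 2 The quasi-variational inequality problem

### 2.1 Setting

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ be a finite, possibly empty, union of nondegenerate closed arcs. The space $V$, with norm $\|\cdot\|$, is the closure in $H^1(\Omega;\mathbb R^m)$ of the smooth functions vanishing near $\Gamma_D$. We set

$$\langle Ay,z\rangle=a(y,z)=\int_\Omega \mathbb A(x)\nabla y:\nabla z+c(x)y\cdot z\,dx,$$

where $\mathbb A\in C^{0,\beta}(\overline\Omega)$ and $c\in L^\infty(\Omega)$ are symmetric and $0<\beta<1$. We assume that, for some $\alpha>0$,

$$a(y,y)\ge0,\qquad a(y,y)+\|y\|_{L^2}^2\ge\alpha\|y\|^2\qquad\forall y\in V.\tag{2.1}$$

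The kernel $Z=\{z\in V\mid a(z,z)=0\}$ is finite-dimensional, and $A$ is coercive if and only if $Z=\{0\}$. The loads belong to $X=(W^{1,p}(\Omega;\mathbb R^m))'$ for a fixed $p\in[4/3,2)$. This space contains $L^2(\Omega)$ and $L^2(\partial\Omega)$.

The constraints act on a compact set $E$, with a measure $\sigma$ of dimension $d$, in one of two configurations.

- **(I)** $E$ is the closure of a Lipschitz subdomain of $\Omega$ and does not meet the closure of $\partial\Omega\setminus\Gamma_D$. Here $\sigma$ is area and $d=2$. This includes $E=\overline\Omega$ with $V=H^1_0$.
- **(II)** $E$ is a finite union of nondegenerate closed arcs of $\partial\Omega\setminus\Gamma_D$, near which $\partial\Omega$ is $C^{1,\beta}$. Here $\sigma$ is length and $d=1$.

In both cases $\sigma(B_t(x))$ is comparable to $t^d$ for $x\in E$ and small $t$. We put $E_0=E\setminus\Gamma_D$.

Let $G_1,\dots,G_N:E\times\mathbb R^m\times\mathbb R^m\to\mathbb R$ be continuous, and convex in the last variable. Define

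$$\mathcal C(x,\zeta)=\{z\mid G_k(x,\zeta,z)\le0\ \forall k\},\qquad K(y)=\{z\in V\mid z(x)\in\mathcal C(x,y(x))\ \ \sigma\text{-a.e.}\}.$$

We write $\mathcal T(f)$, or $\mathcal T(f,G)$, for the solution set of (1.1). The assumption $0\in K(y)$ of [1] is used in a strict form.

**(H1)** There is $r_0>0$ such that $G_k(x,\zeta,z)<0$ for all $k,x,\zeta$ and all $|z|\le r_0$.

The ball may instead be centred at $y_0(x)$, for a Lipschitz $y_0\in V$. Indeed $Ay_0\in X$, so the state can be translated. By (H1), $\mathcal C(x,\zeta)$ depends continuously on $(x,\zeta)$. So does the projection $P(x,\zeta)$ of $\zeta$ onto $\mathcal C(x,\zeta)$.

### 2.2 Point forces and the completely-S condition

For $x\in E$, let $\Pi$ be $\mathbb R^2$ in case (I), and the tangent half-plane at $x$ in case (II). The system frozen at $x$ has a point-force solution

$$F(\xi)=\Lambda(x)\log\frac1{|\xi|}+F^0(\xi),\qquad \int_\Pi\mathbb A(x)\nabla w:\nabla(Fe)\,d\xi=e\cdot w(0)\tag{2.2}$$

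for all $w\in C_c^\infty(\overline\Pi;\mathbb R^m)$ and $e\in\mathbb R^m$. The matrix function $F^0$ is homogeneous of degree zero and smooth on $\overline\Pi\setminus\{0\}$, uniformly in $x$. The matrix $\Lambda(x)$ is symmetric, positive definite and $C^{0,\beta}$ in $x$.

These facts can be read off classical formulas. In case (I), with $\mathbb A(x;\theta)$ the symbol of the system, we have [15]

$$F(\xi)=-\frac1{4\pi^2}\int_{S^1}\log|\xi\cdot\theta|\;\mathbb A(x;\theta)^{-1}d\theta .$$

In case (II), take $\Pi=\{\xi_2>0\}$. For $k>0$ the decaying modes are $e^{ik\xi_1}e^{-k\xi_2S}e$, where $S$ has its spectrum in the open right half-plane. Their conormal derivatives are $ke^{ik\xi_1}He$, and $H$ is Hermitian and positive definite by (2.1). Superposition gives (cf. [18])

$$F(\xi)=-\tfrac1\pi\operatorname{Re}\big[\log(\xi_2S-i\xi_1\mathrm{Id})H^{-1}\big],\qquad\Lambda=\tfrac1\pi\operatorname{Re}H^{-1}.$$

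For isotropic elasticity this is Flamant's solution, and $\Lambda$ is a multiple of the identity.

Set $h_k(x,\zeta)=G_k(x,\zeta,\zeta)$, and let $\mathcal R_k(x,\zeta)$ be the subdifferential of $G_k(x,\zeta,\cdot)$ at $\zeta$. A point $(x,\zeta)$ is *feasible* if $h_k(x,\zeta)\le0$ for all $k$. An index $k$ is *active* there if $h_k(x,\zeta)=0$.

**(H2)** The gradients $\nabla h_k=\nabla_\zeta h_k$ exist and are continuous on $E\times\mathbb R^m$. For every feasible $(x,\zeta)$ and every nonempty set $I$ of active indices, there are weights $v_k>0$, $k\in I$, such that

$$\sum_{k\in I}v_k\,\nabla h_k(x,\zeta)\cdot\Lambda(x)\gamma>0\qquad\forall\gamma\in\bigcup_{l\in I}\mathcal R_l(x,\zeta).$$

**Remark 1** Suppose that $G$ is $C^1$. By Ville's theorem of the alternative, (H2) says that the matrix (1.2) has the following property:

$$\text{there is no vector }b\ge0,\ b\ne0,\text{ with }(Qb)_k\le0\text{ whenever }b_k>0.\tag{2.3}$$

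These are the strictly semimonotone, or completely-S, matrices [12]. They include the P-matrices and the strictly copositive matrices.

### 2.3 Reaction measures

Let $M_ty(x)$ be the mean of $y$ over $B_t(x)\cap\Omega$. We set $y(x)=\lim_{t\to0}M_ty(x)$ where the limit exists, which is the case outside a polar set. For $x\in E$, the Poincaré and trace inequalities give

$$\frac1{\sigma(B_t(x))}\int_{B_t(x)}|y-M_ty(x)|\,d\sigma\le C\|\nabla y\|_{L^2(B_{Ct}(x)\cap\Omega)}.\tag{2.4}$$

Hence a closed condition on $(x,y(x),z(x))$ that holds $\sigma$-a.e. holds at every $x\in E$ where $y$ and $z$ are defined.

Suppose that $\mu\in V'$ is represented, on smooth functions vanishing near $\Gamma_D$, by a finite vector measure on $E_0$. Then this measure does not charge polar sets [7]. By truncation and quasi-everywhere approximation, $\langle\mu,w\rangle=\int w\cdot d\mu$ for every $w\in V$ that is bounded on $E$. We denote by $T_R$ the projection of $\mathbb R^m$ onto $\{|\zeta|\le R\}$.

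**Definition 1** Let $0\le\eta\le\infty$. We call $y\in V$ an *$\eta$-solution* for $(f,G)$ if $\mu=f-Ay$ is a finite measure $\gamma\lambda$ on $E_0$, with $\lambda\ge0$ and $|\gamma|=1$, and if

(a) $|y-P(x,y)|\le\eta$ $\sigma$-a.e.;

(b) $\lambda$-a.e., $\gamma$ is an outer normal to $\mathcal C(x,y)$ at $P(x,y)$, and $\gamma\cdot(y-P(x,y))\ge0$.

By (H1) and (b),

$$\gamma\cdot y\ge r_0\qquad\lambda\text{-a.e.}\tag{2.5}$$

**Lemma 1** *Under (H1), every $y\in\mathcal T(f)$ is a $0$-solution.*

*Proof* Every $w\in V$ with $|w|\le r_0$ on $E$ belongs to $K(y)$, so $\langle\mu,w\rangle\le\langle\mu,y\rangle$. By the Riesz theorem, $\mu$ is a finite measure on $E_0$.

For $e\in\mathbb Q^m$, let $O_e=\{(x,\zeta)\in E_0\times\mathbb R^m\mid G_k(x,\zeta,e)<0\ \forall k\}$. Take a smooth, compactly supported function $\theta(x,\zeta)\in[0,1]$ that vanishes for $x$ near $\Gamma_D$ and whose support meets $E\times\mathbb R^m$ only in $O_e$. Then $y+\theta(\cdot,y)(e-y)\in K(y)$, and therefore

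$$\int\theta(x,y)\,(e-y)\cdot\gamma\,d\lambda\le0.$$

As $\theta$ is arbitrary, $(e-y)\cdot\gamma\le0$ at $\lambda$-almost every $x$ with $(x,y(x))\in O_e$. By (H1), the rational points that satisfy all constraints strictly are dense in $\mathcal C(x,y(x))$. This gives (b). □

### 2.4 An oscillation inequality

Here all discs are centred at the origin, and $[w]_t$ is the mean of $w$ over $B_t$. For $0<s<t$, put

$$\ell_{s,t}(\xi)=\log^+\frac t{\max(|\xi|,s)}.$$

Let $\varphi_{s,t}$ be the radial function that vanishes outside $B_t$ and solves $-\Delta\varphi_{s,t}=2\pi\big(1_{B_s}/|B_s|-1_{B_t}/|B_t|\big)$. Direct integration gives $\varphi_{s,t}\ge0$ and $\ell_{s,t}-\frac12\le\varphi_{s,t}\le\ell_{s,t}$.

The next lemma is a form of Kato's inequality for measures (cf. [8]).

**Lemma 2** *Let $\Delta Y=2\pi\nu$ in $B_{2t}$, where $\nu$ is a finite vector measure that does not charge polar sets. If $W\in C^2$ is convex with bounded gradient, then*

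$$\int\varphi_{s,t}\,\nabla W(Y)\cdot d\nu\le[W(Y)]_t-[W(Y)]_s .$$

*Proof* A mollification $Y_\epsilon$ satisfies $\Delta W(Y_\epsilon)\ge2\pi\nabla W(Y_\epsilon)\cdot\nu_\epsilon$. Multiply by $\varphi_{s,t}$, integrate, and move the mollifier from $\nu$ to $\varphi_{s,t}\nabla W(Y_\epsilon)$. Every point where the logarithmic potential of $|\nu|$ is finite is a Lebesgue point of $Y$, and the remaining points form a polar set. Dominated convergence gives the result. □

**Lemma 3** *Let $z:B_{2t}\to\mathbb R^N$ satisfy $-\Delta z=2\pi q\lambda$, where $\lambda\ge0$ is a finite measure that does not charge polar sets and $|q|\le L$. Let $\varepsilon>0$ and $\mathcal J(\xi)=\{k\mid z_k(\xi)\le\varepsilon\}$. Assume that*

(i) *$\lambda$-a.e. in $B_t$, we have $\mathcal J\neq\emptyset$ and $z_k\ge-\varepsilon$ for all $k$;*

(ii) *for each nonempty $I\subset\{1,\dots,N\}$ there is $v^I\in[1,L]^I$ with $\sum_{k\in I}v^I_kq_k\ge1$ $\lambda$-a.e. on $B_t\cap\{\mathcal J\subset I\}$;*

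(iii) *$[z_k^-]_t\le\varepsilon$ for all $k$.*

*Then*

$$\int\log^+\frac t{|\xi|}\,d\lambda\le C(N,L)\,\varepsilon+\tfrac12\lambda(B_t).$$

*Proof* Set

$$\varepsilon_j=(3NL)^{j-1}\varepsilon,\qquad S_I=\{z_k\le\varepsilon_{|I|}\ \forall k\in I\},\qquad m_I=\int_{S_I}\varphi_{s,t}\,d\lambda .$$

Fix $I$, and put $j=|I|$, $b=NL\varepsilon_j$ and $w=\sum_{k\in I}v_k^Iz_k$. Let $\theta\in C^2$ be concave, equal to the identity on $(-\infty,b]$ and constant on $[2b,\infty)$. We claim that, $\lambda$-a.e. in $B_t$,

$$\theta'(w)\sum_{k\in I}v_k^Iq_k\ \ge\ 1_{S_I}-(1+NL^2)\sum_{l\notin I}1_{S_{I\cup\{l\}}}.\tag{2.6}$$

On $S_I$ we have $w\le b$, so $\theta'(w)=1$ there. Hence (2.6) holds where $\theta'(w)=0$. By (ii), it also holds where $\mathcal J\subset I$. At any other point, $w<2b$ and some $l\notin I$ has $z_l\le\varepsilon$. By (i), $z_k\le2b+NL\varepsilon\le\varepsilon_{j+1}$ for $k\in I$. The point thus lies in $S_{I\cup\{l\}}$, and (2.6) follows since its left side is at least $-NL^2$.

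Apply Lemma 2 with $W=-\theta(w)$. We have $\theta\le2b$, and $[\theta(w)]_t\ge-b$ by (iii). Therefore

$$m_I\le3b+(1+NL^2)\sum_{l\notin I}m_{I\cup\{l\}} .$$

Downward induction on $|I|$ gives $m_I\le C(N,L)\varepsilon$. By (i), the sets $S_{\{k\}}$ cover $\lambda$-almost all of $B_t$. We conclude by letting $s\to0$. □

## 3 Existence of solutions to Problem (1.1)

Let $D^\infty(x)$ be the set of limits of sequences $t_n\zeta_n$, where $t_n\downarrow0$ and $(x,\zeta_n)$ is feasible.

**Theorem 1** *In the setting of Sect. 2.1, assume (H1) and (H2), and let $f\in X$. If $Z\ne\{0\}$, assume also that*

$$\langle f,z\rangle<0\quad\text{for every }z\in Z\setminus\{0\}\text{ with }z(x)\in D^\infty(x)\ \ \sigma\text{-a.e.}\tag{3.1}$$

*Then $\mathcal T(f)$ is nonempty, its elements are continuous on $E$, and it is compact in $V$ and in $C(E;\mathbb R^m)$.*

Condition (3.1) is a recession condition of the usual kind [4]. The proof occupies the rest of this section.

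### 3.1 Local estimates

In this subsection, $y$ is an $\eta$-solution with any $\eta\le\infty$, and only (H1) is used. Constants $C$ depend only on the setting, on $r_0$ and on a bound for $\|y\|+\|f\|_X$. We write $\omega(t)$ for a nondecreasing function, with the same dependence, that tends to $0$ with $t$. Both may change from line to line.

Fix a small $\varrho_0>0$. Put $\varrho(x)=\min(\varrho_0,\frac14\operatorname{dist}(x,\partial\Omega))$ in case (I), and $\varrho(x)=\varrho_0$ in case (II). Define

$$\kappa(x,t)=\int\log^+\frac t{|\xi-x|}\,d\lambda(\xi),\qquad\hat\kappa(x,r)=\kappa\big(x,\min(r,\varrho(x))\big).$$

**Lemma 4** *We have $\lambda(E)\le C$ and, for $x\in E$,*

$$\lambda(B_t(x))+\|\nabla y\|_{L^2(B_t(x)\cap\Omega)}\le\omega(t).\tag{3.2}$$

*For $x\in E_0$ and $0<s<t\le2\varrho(x)$,*

$$\Big|M_sy(x)-M_ty(x)+\Lambda(x)\int\ell_{s,t}(\xi-x)\,d\mu(\xi)\Big|\le\omega(t).\tag{3.3}$$

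*Proof* Let $\chi$ be Lipschitz. Testing $\mu$ with $\chi^2T_Ry$ and letting $R\to\infty$, we get $r_0\int\chi^2d\lambda\le\langle\mu,\chi^2y\rangle$ from (2.5). By symmetry,

$$a(y,\chi^2y)=a(\chi y,\chi y)-\int_\Omega\mathbb A(y\otimes\nabla\chi):(y\otimes\nabla\chi).$$

With (2.1), this yields

$$r_0\int\chi^2d\lambda+\alpha\|\chi y\|^2\le\langle f,\chi^2y\rangle+\|\chi y\|_{L^2}^2+C\|y\otimes\nabla\chi\|_{L^2}^2.\tag{3.4}$$

The choice $\chi=1$ bounds $\lambda(E)$. Next, for large $R$, take

$$\chi(\xi)=\min\Big(1,\big(R^{-1}\log\log\tfrac1{|\xi-x|}-1\big)^+\Big)$$

for $|\xi-x|<1/2$, and $\chi=0$ elsewhere. The logarithmic Hardy inequality

$$\int_{B_{1/2}(x)\cap\Omega}\frac{|y|^2\,d\xi}{|\xi-x|^2\log^2|\xi-x|}\le C\|y\|^2$$

shows that the last term of (3.4) is at most $C/R^2$. The two other terms on the right are bounded by a positive power of $|\operatorname{supp}\chi|$, because $p<2$ and $V\subset L^4$. This proves (3.2).

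To prove (3.3), take $x=0$. In case (II), first flatten the boundary by a $C^{1,\beta}$ map whose differential at $0$ is the identity. The coefficients remain Hölder continuous and keep their value at $0$. The kernel $\ell_{s,t}$ changes by a bounded amount and the means change by $\omega(t)$, which is harmless by (3.2).

Now let $\chi\in C_c^\infty(B_{1/2})$ equal $1$ on $B_{1/4}$. By (2.2),

$$\int_\Pi\mathbb A(0)\nabla w:\nabla(\chi Fe)=e\cdot\big(w(0)-\mathfrak m(w)\big),$$

where $\mathfrak m$ is a bounded linear map on $H^1(B_1\cap\Pi)$. It reproduces constants, since the left side vanishes on them. Set $\Phi=(\chi F)(\cdot/t)-(\chi F)(\cdot/s)$. This function is smooth, is supported in $B_{t/2}$, and satisfies

$$|\Phi-\Lambda(0)\ell_{s,t}|\le C,\qquad|\nabla\Phi|\le C/|\xi|.$$

By scaling and density,

$$\int_\Pi\mathbb A(0)\nabla y:\nabla(\Phi e)=e\cdot\big(\mathfrak m(y(s\,\cdot))-\mathfrak m(y(t\,\cdot))\big).$$

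Let $|e|=1$. By Poincaré's inequality and (3.2), the right side equals $e\cdot(M_sy(0)-M_ty(0))$ up to $\omega(t)$. The left side equals $a(y,\Phi e)$ up to $\omega(t)$, because $|\mathbb A(\xi)-\mathbb A(0)|\,|\nabla\Phi|\le C|\xi|^{\beta-1}$. Finally,

$$a(y,\Phi e)=\langle f,\Phi e\rangle-\int\Phi e\cdot d\mu,\qquad\|\Phi\|_{W^{1,p}}\le Ct^{2/p-1}.$$

Using (3.2) once more, we obtain (3.3). □

Let $E'$ be the set of points of $E_0$ where $\kappa(\cdot,1)$ is finite. The set $E_0\setminus E'$ is polar. By (3.3), $y(x)$ exists at every $x\in E'$, and we may let $s\to0$ there. For $x\in E_0$ and $t\le\varrho(x)$, define on $\mathbb R^2$

$$Y_{x,t}(x')=M_ty(x)-\int_{B_{2t}(x)}\log\frac t{|x'-\xi|}\,\Lambda(\xi)\,d\mu(\xi).$$

Then $\Delta Y_{x,t}=2\pi\Lambda\gamma\lambda$ in $B_{2t}(x)$, and the mean of $|Y_{x,t}-M_ty(x)|$ over $B_t(x)$ is at most $\omega(t)$. Moreover, for $x'\in E'\cap B_t(x)$,

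$$|y(x')-Y_{x,t}(x')|\le\omega(t),\qquad|y(x')-M_ty(x)|\le C\kappa(x',t)+\omega(t).\tag{3.5}$$

To see this, apply (3.3) at $x'$, which is allowed since $t\le2\varrho(x')$. We have $|M_ty(x')-M_ty(x)|\le\omega(t)$. Replacing $\log^+$ by $\log$, and $\Lambda(x')$ by $\Lambda(\xi)$, costs at most $C\lambda(B_{2t}(x))$.

If $\varrho(x)<r\le\varrho_0$, then $x$ is at distance $4\varrho(x)$ from $\Gamma_D$, and Poincaré's inequality gives

$$|M_{\varrho(x)}y(x)|+|M_ry(x)|\le\omega(r).\tag{3.6}$$

Consequently, for all $x\in E'$ and $r\le\varrho_0$,

$$|y(x)-M_ry(x)|\le C\hat\kappa(x,r)+\omega(r).\tag{3.7}$$

**Lemma 5** *We have $E'=E_0$. There is $r_1>0$, with the same dependence as $C$, such that $|y(x)|+\hat\kappa(x,r_1)\le C$ for all $x\in E_0$.*

*Proof* Choose $r_1\le\varrho_0$ so that $\omega(r_1)\le r_0/2$ in (3.5). Fix $x\in E_0$, and put $t=\min(r_1,\varrho(x))$ and $Y=Y_{x,t}$. We have $|M_ty(x)|\le C$, by the bound on $\|y\|$ or by (3.6). By (2.5) and (3.5), $Y\cdot\gamma\ge r_0/2$ $\lambda$-a.e. in $B_t(x)$.

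Take $W(\zeta)=(1+\Lambda(x)^{-1}\zeta\cdot\zeta)^{1/2}$. Since $\Lambda(x)$ is symmetric,

$$\nabla W(Y(\xi))\cdot\Lambda(\xi)\gamma(\xi)\ge\frac{r_0}{2W(Y(\xi))}-C|\xi-x|^\beta .$$

The function $|\xi-x|^\beta\varphi_{s,t}(\xi-x)$ is bounded uniformly in $s$. So Lemma 2, centred at $x$, gives

$$[W(Y)]_s+\frac{r_0}2\int\frac{\varphi_{s,t}(\xi-x)}{W(Y(\xi))}\,d\lambda(\xi)\le C.\tag{3.8}$$

If $x\in E'$, letting $s\to0$ in the first term bounds $Y(x)$, and hence $y(x)$. Thus $|y|\le C$ on $E'$. By (3.5), $W(Y)\le C$ $\lambda$-a.e. in $B_t(x)$, for any $x\in E_0$. The second term of (3.8) now bounds $\kappa(x,t)$. □

If $z\in K(y)$, then $T_Rz\in K(y)$, and (b) gives $\langle\mu,T_Rz-y\rangle\le0$. Letting $R\to\infty$, we find that every $\eta$-solution satisfies

$$\langle f-Ay,z-y\rangle\le0\qquad\forall z\in K(y).\tag{3.9}$$

In particular, every $0$-solution is a solution.

### 3.2 Compactness

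We write $(f_n,G^n)\to(f,G)$ when the following holds:

- $f\in X$, the sequence $(f_n)$ is bounded in $X$, and $f_n\to f$ in $V'$;
- each $G^n$ is continuous, is convex in $z$, and satisfies (H1) with a common $r_0$;
- $G^n\to G$ locally uniformly.

The $G^n$ need not satisfy (H2). We denote their constraint maps by $K^n$.

**Proposition 1** *Let $G$ satisfy (H1) and (H2), and let $(f_n,G^n)\to(f,G)$. Let $y_n$ be an $\eta_n$-solution for $(f_n,G^n)$, with $\eta_n\to0$ and $y_n\rightharpoonup y$ in $V$. Then $y\in\mathcal T(f,G)$, $y$ is continuous on $E$, and $y_n\to y$ in $V$ and uniformly on $E_0$. Moreover, $K^n(y_n)$ Mosco-converges to $K(y)$.*

*Proof* By Lemma 5, the quantities

$$\bar\kappa(r)=\limsup_n\ \sup_{x\in E_0}\hat\kappa_n(x,r),\qquad\bar\kappa=\lim_{r\to0}\bar\kappa(r)$$

are finite for small $r$. The main point is that $\bar\kappa=0$. Suppose that $\bar\kappa>0$.

*Step 1: a disc on which the state is almost constant.* Let $0<\delta<\bar\kappa/2$. Fix $r$ such that $\bar\kappa(r)<\bar\kappa+\delta$ and $\lambda_n(B_{2r}(x))\le\delta$ for all $n$ and all $x\in E$. For every $r'\in(0,r)$, there are arbitrarily large $n$ and points $x\in E_0$ with

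$$\hat\kappa_n(x,r')>\bar\kappa-\delta,\qquad\sup_{E_0}\hat\kappa_n(\cdot,r)<\bar\kappa+\delta .$$

By continuity in the radius, there is $t\le\min(r',\varrho(x))$ such that

$$\kappa_n(x,t)=\delta.\tag{3.10}$$

For $x'\in E\cap B_t(x)$, we have

$$\hat\kappa_n(x',r)-\kappa_n(x',t)=\int\log\frac{\max\big(\min(r,\varrho(x')),\,|\xi-x'|\big)}{\max\big(t,\,|\xi-x'|\big)}\,d\lambda_n(\xi).$$

The integrand vanishes outside $B_{2r}(x)$. When $x'$ is replaced by $x$, its numerator and denominator each change by a factor between $1/3$ and $3$. It follows that

$$\kappa_n(x',t)\le\hat\kappa_n(x',r)-\hat\kappa_n(x,r)+\kappa_n(x,t)+C\delta\le C\delta,\tag{3.11}$$

with an absolute constant.

We carry out this construction along a sequence $\delta\to0$. Each time, we choose $r'$ and $1/n$ so small that the following quantities are at most $\delta^2$:

- $\omega(t)$ and $\eta_n$;
- $|G^n-G|$, on a fixed compact set containing all the values that occur (Lemma 5);
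- the oscillation of $G$ on that set over distances at most $t+\eta_n$.

Put $\zeta=M_ty_n(x)$ and $Y=Y_{x,t}$. By (3.5) and (3.11),

$$|y_n-\zeta|\le C\delta,\qquad|y_n-Y|\le\delta^2\qquad\text{on }E\cap B_t(x).\tag{3.12}$$

Along a subsequence, $(x,\zeta)$ converges to some $(x_*,\zeta_*)$.

*Step 2: linearization.* By (a), $h_k(x',y_n(x'))\le C\delta^2$ on $E_0$. By (2.4), some $x'\in E\cap B_t(x)$ satisfies $|y_n(x')-\zeta|\le\delta^2$. Hence $h_k(x,\zeta)\le C\delta^2$, and $(x_*,\zeta_*)$ is feasible. Let $I_*$ be its set of active indices.

By (b) and (H1), for $\lambda_n$-almost every $x'\in B_t(x)$ we can write

$$\gamma_n(x')=\sum_l b_lg_l,\qquad b_l\ge0.\tag{3.13}$$

Here $l$ runs over the indices for which $G^n_l(x',y_n(x'),\cdot)$ vanishes at the projection $P^n(x',y_n(x'))$, and $g_l$ is a subgradient of this function at that point. These indices satisfy $|h_l(x',y_n(x'))|\le C\delta^2$, so they belong to $I_*$ for small $\delta$. In particular $I_*\ne\emptyset$, since $\lambda_n(B_t(x))>0$ by (3.10).

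The convex functions involved converge locally uniformly. So the $g_l$ are bounded, and their distance to $\mathcal R_l(x_*,\zeta_*)$ tends to $0$ uniformly. As $|\gamma_n|=1$, the sum $\sum_lb_l$ stays bounded away from $0$.

For $k\in I_*$, define

$$z_k=-h_k(x,\zeta)-\nabla h_k(x_*,\zeta_*)\cdot(Y-\zeta).$$

In $B_{2t}(x)$ we have $-\Delta z_k=2\pi q_k\lambda_n$, with $q_k=\nabla h_k(x_*,\zeta_*)\cdot\Lambda\gamma_n$. By (3.12) and the continuity of $\nabla h_k$,

$$z_k(x')=-h_k(x',y_n(x'))+o(\delta)\qquad\text{uniformly on }E\cap B_t(x).$$

Also, the mean of $z_k^-$ over $B_t(x)$ is at most $C\delta^2$.

Thus there is $\varepsilon=o(\delta)$ such that (i) and (iii) of Lemma 3 hold with index set $I_*$, and such that $\mathcal J(x')$ contains all the indices occurring in (3.13). Let $I\subset I_*$ be nonempty, and take the weights given by (H2) at $(x_*,\zeta_*)$. Where $\mathcal J\subset I$, formula (3.13) shows that $\sum_{k\in I}v_kq_k$ is bounded below by a positive constant, for small $\delta$. After multiplying the weights by a large number, (ii) holds with $L$ independent of $\delta$.

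Lemma 3 now gives $\kappa_n(x,t)\le C\varepsilon+\delta^2=o(\delta)$. This contradicts (3.10), so $\bar\kappa=0$.

*Step 3: passage to the limit.* For fixed $r$, the means $M_ry_n$ converge uniformly on $E$ to the continuous function $M_ry$. By (3.7),

$$\limsup_n\ \sup_{E_0}|y_n-M_ry|\le C\bar\kappa(r)+\omega(r).$$

The right side tends to $0$ with $r$. Hence $M_ry\to y$ uniformly on $E$, so $y$ is continuous there, and $y_n\to y$ uniformly on $E_0$. From (a) we get $y\in K(y)$. Next,

$$|a(y_n,y_n-y)|\le|\langle f_n,y_n-y\rangle|+\lambda_n(E)\sup_{E_0}|y_n-y|\to0,$$

and (2.1) gives $y_n\to y$ in $V$.

Let $z\in K(y)$, $0<\theta<1$ and $R>0$. By convexity and (H1), $G_k(x,y,\theta T_Rz)$ is bounded above by a negative constant. So $\theta T_Rz\in K^n(y_n)$ for large $n$. A diagonal argument provides $z_n\in K^n(y_n)$ with $z_n\to z$ in $V$. Conversely, weak limits of elements of $K^n(y_n)$ belong to $K(y)$, because $V\to L^2(\sigma)$ is compact. This is Mosco convergence. Finally, passing to the limit in (3.9) gives $y\in\mathcal T(f,G)$. □

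### 3.3 Proof of Theorem 1

*The coercive case.* Put

$$b(x,\zeta)=\frac{\zeta-P(x,\zeta)}{1+|\zeta-P(x,\zeta)|}.$$

This function is bounded and continuous. By Schauder's theorem, there is $y_n\in V$ with

$$Ay_n+n\,b(\cdot,y_n)\,\sigma=f .$$

Since $b(x,\zeta)\cdot\zeta\ge0$, the sequence $(y_n)$ is bounded in $V$. Each $y_n$ is an $\infty$-solution with $\lambda_n=n|b(\cdot,y_n)|\sigma$. By Lemma 5, the $y_n$ are uniformly bounded on $E_0$. In view of Proposition 1, it suffices to show that $b(\cdot,y_n)\to0$ uniformly on $E_0$.

Fix a small $\theta>0$ and put $t_n=(\theta/n)^{1/d}$. Since $\lambda_n\le n\sigma$, we have $\kappa_n(\cdot,t_n)\le C\theta$. Let $x\in E_0$, and let $n$ be large.

If $\varrho(x)<t_n$, then (3.6) and (3.7) give $|y_n(x)|\le C\theta+\omega(t_n)\le r_0$. In this case $b(x,y_n(x))=0$.

Otherwise, (3.5) shows that the oscillation of $y_n$ on $E\cap B_{t_n}(x)$ is at most $C\theta+\omega(t_n)$. On the other hand, by (3.2),

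$$\theta\inf_{E\cap B_{t_n}(x)}|b(\cdot,y_n)|\le C\lambda_n(B_{t_n}(x))\le\omega(t_n).$$

As $b$ is uniformly continuous on bounded sets, the claim follows by letting $n\to\infty$ and then $\theta\to0$.

*The general case.* For $\varepsilon>0$, the form $a+\varepsilon(\cdot,\cdot)_{L^2}$ is coercive and has the same matrix $\Lambda$. So there is $y_\varepsilon\in\mathcal T(f-\varepsilon y_\varepsilon)$.

We claim that all such elements, for $\varepsilon\ge0$, lie in one bounded subset of $V$. Testing with $0$ gives $a(y_\varepsilon,y_\varepsilon)\le\langle f,y_\varepsilon\rangle$. Suppose that $\|y_\varepsilon\|\to\infty$ along a sequence, and let $z$ be a weak cluster point of $y_\varepsilon/\|y_\varepsilon\|$. Then $z\in Z$ and $\langle f,z\rangle\ge0$. Moreover $z\ne0$ by (2.1), and $z(x)\in D^\infty(x)$ $\sigma$-a.e. This contradicts (3.1).

Letting $\varepsilon\to0$ in Proposition 1 gives $\mathcal T(f)\ne\emptyset$. The case $\varepsilon=0$ of the claim shows that $\mathcal T(f)$ is bounded. Continuity and compactness then follow from Lemma 1 and Proposition 1. □

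## 4 Stability results with respect to the loads and the constraints

**Theorem 2** *In the setting of Sect. 2.1, let $G$ satisfy (H1) and (H2), and let $(f_n,G^n)\to(f,G)$. Let $y_n\in\mathcal T(f_n,G^n)$. If $Z\ne\{0\}$, assume that $(y_n)$ is bounded in $L^2(\Omega)$. Then, along a subsequence,*

1. *$y_n$ converges in $V$, and uniformly on $E_0$, to some $y\in\mathcal T(f,G)$;*
2. *$K^n(y_n)$ Mosco-converges to $K(y)$.*

*Proof* We have $a(y_n,y_n)\le\langle f_n,y_n\rangle$. By coercivity, or by (2.1) and the bound in $L^2$, the sequence is bounded in $V$. Apply Lemma 1 and Proposition 1. □

If the inequality in (H2) is strictly reversed, even weak closedness is lost.

**Theorem 3** *Consider case (I), with $E\subset\Omega$ and $\mathbb A$ constant. Let $G$ be independent of $x$ and satisfy (H1), and let the $h_k$ be $C^1$. Suppose that, at some feasible $\zeta_0$, an outer normal $\gamma\neq0$ to $\mathcal C(\zeta_0)$ at $\zeta_0$ satisfies*

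$$\nabla h_k(\zeta_0)\cdot\Lambda\gamma<0\qquad\text{for every active }k.\tag{4.1}$$

*Then there are $(f_n,G^n)\to(f,G)$ and $y_n\in\mathcal T(f_n,G^n)$ such that $y_n\rightharpoonup y\notin\mathcal T(f,G)$.*

*Proof* By (4.1), there is $\tau>0$ such that $\zeta_0+s\Lambda\gamma$ is strictly feasible for $0<s\le\tau$. After a translation and a dilation, the closed unit disc of $\mathbb C=\mathbb R^2$ lies in the interior of $E$. Put

$$w_n(\xi)=\log^+|\xi|-\tfrac1n\log\max\big(|\xi^n-1|,e^{-\tau n}\big).$$

This is the logarithmic potential of $\rho_n-\rho$. Here $\rho$ is the uniform probability measure on the unit circle, and $\rho_n$ is the equilibrium measure of the lemniscate $L_n=\{|\xi^n-1|=e^{-\tau n}\}$. Distinguishing the cases $|\xi|^n\le2$ and $|\xi|^n>2$, we find

$$-\frac{\log2}n\le w_n\le\tau+\frac{\log2}n,\qquad w_n\ge\tau\ \text{ on }L_n .$$

Thus $\int|\nabla w_n|^2=2\pi\int w_n\,d(\rho_n-\rho)$ is bounded, and $\rho_n\to\rho$ weakly as measures.

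By ellipticity, $U_n=F*(\gamma(\rho_n-\rho))$ tends weakly to $0$ in $H^1_{loc}$. The kernel $F^0$ is bounded and continuous off the origin, and $\rho$ and $\rho_n$ have no atoms. Hence $U_n-w_n\Lambda\gamma$ is continuous and tends to $0$ locally uniformly.

Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $E$, and set

$$y=\chi\,(\zeta_0+\tau\Lambda\gamma),\qquad y_n=y-\chi U_n,\qquad f=Ay+\gamma\rho,\qquad f_n=Ay_n+\gamma\rho_n .$$

Then $f\in X$. Also $f_n-f\to0$ in $L^2$, because $U_n\to0$ in $L^2_{loc}$, and smoothly on the support of $\nabla\chi$. Let $\hat w_n=\min(w_n^+,\tau)$. On $E$ we have

$$y_n=\zeta_0+(\tau-\hat w_n)\Lambda\gamma+e_n,$$

where $e_n$ is continuous and tends to $0$ uniformly.

Define $G^n(x,\zeta,z)=G(\zeta-e_n(x),z-e_n(x))$. For large $n$ it satisfies (H1) with radius $r_0/2$. The function $y_n$ is feasible for $G^n$, and $y_n-e_n=\zeta_0$ on $L_n$. So $y_n$ is a $0$-solution, and hence a solution. The weak limit $y$ is strictly feasible on $E$, while $f-Ay=\gamma\rho\ne0$. By Lemma 1, $y\notin\mathcal T(f,G)$. □

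**Remark 2** In the setting of Theorem 3, let $G$ be $C^1$, with the gradients of the active $h_k$ linearly independent. Suppose that, at some feasible point, a vector $b\ge0$, $b\ne0$, satisfies $(Qb)_k<0$ whenever $b_k>0$. Move the point slightly, so that exactly the indices with $b_k>0$ remain active. Then (4.1) holds for $\gamma=\sum_lb_l\nabla_zG_l$. Comparing with (2.3), we see that Theorems 2 and 3 leave open only the case of equality.

## 5 The optimal control problem

### 5.1 Existence result

Let $U$ be a Hilbert space and let $U_{ad}\subset U$ be weakly closed. Let $B\in\mathcal L(U,X)$ be compact as a map into $V'$. The control may also act on the constraints, so we consider

$$(\mathcal P)\qquad\min\{J(y,u),\ y\in\mathcal T(Bu,G^u),\ u\in U_{ad}\}.$$

A fixed element of $X$ may be added to $Bu$ throughout.

**Theorem 4** *In the setting of Sect. 2.1, assume that*

(i) *for $u\in U_{ad}$, $G^u$ satisfies (H2), and (H1) with a common $r_0$;*

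(ii) *$G^{u_n}\to G^u$ locally uniformly whenever $u_n\rightharpoonup u$ in $U_{ad}$;*

(iii) *$J:V\times U\to\mathbb R\cup\{+\infty\}$ is sequentially lower semicontinuous for strong convergence in $V$ and weak convergence in $U$;*

(iv) *on any set of admissible pairs where $J$ is bounded above, $u$ is bounded in $U$ and, if $Z\ne\{0\}$, $y$ is bounded in $L^2(\Omega)$.*

*If some admissible pair has finite cost, then $(\mathcal P)$ has an optimal solution.*

*Proof* Let $(y_n,u_n)$ be a minimizing sequence. By (iv), we may assume that $u_n\rightharpoonup u\in U_{ad}$. Then $(Bu_n,G^{u_n})\to(Bu,G^u)$. By Theorem 2, a subsequence of $(y_n)$ converges in $V$ to some $y\in\mathcal T(Bu,G^u)$. By (iii), the pair $(y,u)$ is optimal. □

The tracking cost $J(y,u)=\|y-z_d\|_{L^2}^2+\alpha_0\|u\|_U^2$, with $\alpha_0>0$, satisfies (iii) and (iv). For this cost, Theorem 1 provides the required admissible pair as soon as $U_{ad}\ne\emptyset$ in the coercive case. In the semi-coercive case, it is enough that *one* admissible control satisfies (3.1).

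### 5.2 Examples

**Example 1** *Membranes with interconnected obstacles*

In case (I), let $a(y,z)=\sum_i\int_\Omega a^i(x)\nabla y_i\cdot\nabla z_i$. The matrices $a^i$ are symmetric, Hölder continuous and positive definite, and may differ from each other. Let

$$K(y)=\{z\in V\mid z_i\le g_i(x,y)\text{ in }E,\ i=1,\dots,m\},$$

where $g_i$ and $\nabla_\zeta g_i$ are continuous and $\inf g_i>0$. Then (H1) holds, $\Lambda$ is diagonal, and $\mathcal R_l=\{e_l\}$. So (H2) means that the active principal submatrix of $\mathrm{Id}-D_\zeta g$ is completely-S.

For instance, take $g_i(\zeta)=\theta((S\zeta)_i)$, where $\theta\in C^1$ is nondecreasing with $\inf\theta>0$, and $S$ is any skew-symmetric matrix. A vector $b$ violating (2.3) would satisfy $(Sb)_i>0$ on its support, which contradicts $Sb\cdot b=0$. Hence (H2) holds. In general this obstacle map is neither increasing nor decreasing, and its Lipschitz constant is arbitrary.

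If $\Gamma_D=\emptyset$ and $g$ is bounded, condition (3.1) holds when each membrane carries a positive total load.

**Example 2** *Contact with Coulomb friction*

In case (II), let $m=2$ and $c=0$, and let $\mathbb A$ be a Hölder continuous elasticity tensor, positive definite on symmetric matrices. Korn's inequality gives (2.1). Let $\mathbf n$ and $\mathbf t$ be the outer unit normal and the unit tangent. Let $g$ be a continuous gap and let $\mathcal F(x,\zeta)\ge0$ be a bounded continuous friction coefficient. Following the bipotential idea of [13], set

$$G(x,\zeta,z)=z\cdot\mathbf n+\mathcal F(x,\zeta)\big(|z\cdot\mathbf t|-|\zeta\cdot\mathbf t|\big)-g(x).$$

Then $h=\zeta\cdot\mathbf n-g$ and $\mathcal R=\mathbf n+\mathcal F\operatorname{Sgn}(\zeta\cdot\mathbf t)\,\mathbf t$. By Lemma 1 and (3.9), problem (1.1) is the Signorini problem with the pointwise Coulomb law.

Condition (H1) holds with centre $-R\tilde{\mathbf n}$, where $\tilde{\mathbf n}\in V$ is a Lipschitz field close to $\mathbf n$ on $E$ and $R$ is large. Condition (H2) holds if

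$$\mathcal F\,|\mathbf n\cdot\Lambda\mathbf t|<\mathbf n\cdot\Lambda\mathbf n.$$

For isotropic materials this is no restriction on $\mathcal F$. If $\Gamma_D=\emptyset$, condition (3.1) requires $\langle f,z\rangle<0$ for every nonzero rigid displacement with $z\cdot\mathbf n\le0$ on $E$.

For a prescribed friction coefficient, solvability is due to [5]. Our theorems also cover slip-dependent coefficients and unclamped bodies. They give continuity on $E$, strong compactness, and the existence of optimal controls.

**Example 3** *Failure in dimension three*

Let $\Omega\subset\mathbb R^3$ be a ball containing $E=[0,1]^3$, and let $A=-\Delta$ on $H_0^1(\Omega;\mathbb R^5)$. Write $\zeta=(\zeta',\zeta_4,\zeta_5)$. We construct a single constraint that satisfies (H1), and (H2) with $\Lambda=\mathrm{Id}$, for which the conclusion of Theorem 4 fails.

Define

$$Y(x)=\Big(\tfrac{5-3|x|^2}2\,x,\ \tfrac{|x|^2-3}2,\ 0\Big)\ \text{ for }|x|\le1,\qquad Y(x)=\Big(\tfrac x{|x|^3},\ -\tfrac1{|x|},\ 0\Big)\ \text{ for }|x|\ge1 .$$

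Then $Y\in C^1$ and $\Delta Y=3(-5x,1,0)\,1_{|x|<1}$. Set

$$h(\zeta)=\zeta_5+\phi(\zeta_4)-|\zeta'|^2,\qquad\phi(s)=\begin{cases}(2s+3)(3s+2)^2,&s\le-1,\\ -4s-3,&s\ge-1.\end{cases}$$

The function $\phi$ is $C^1$ and bounded above, and $h(0)=-3$. We have $h(Y(x))=0$ for $|x|\le1$. For $|x|>1$ we have $h(Y(x))=-4s-3-s^4<0$, where $s=-1/|x|$.

On the compact set $\Sigma=Y(\overline B_1)$, the field $\gamma_0(\zeta)=(5\zeta'/(3\zeta_4+2),1,0)$ satisfies $\gamma_0(Y(x))=(-5x,1,0)$ and

$$\nabla h\cdot\gamma_0=2\,|3\zeta_4+2|\,(\zeta_4+4)>0 .$$

Let $\theta$ be a continuous cut-off function, equal to $1$ on $\Sigma$, with compact support in the set where $\zeta_4<-2/3$ and $\nabla h\cdot\gamma_0>0$. Put

$$\gamma=\theta\gamma_0+(1-\theta)e_5,\qquad G(\zeta,z)=h(\zeta)+\gamma(\zeta)\cdot(z-\zeta).$$

Then $\nabla h\cdot\gamma>0$ everywhere, which is (H2). The field $\gamma$ is bounded, $h(\zeta)-\gamma(\zeta)\cdot\zeta$ is bounded above, and $\gamma\cdot(e_4+e_5)=1$. So (H1) holds with centre $-R(e_4+e_5)$ on $E$, for large $R$.

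Divide $E$ into $n^3$ equal cubes with centres $x_j$. Take $\chi\in C_c^\infty(B_{1/2};[0,1])$ equal to $1$ on $B_{1/4}$, and set

$$y_n=\sum_j\chi\big(n(x-x_j)\big)\,Y\big(n^3(x-x_j)\big),\qquad\mu_n=\sum_jn^6(\Delta Y)\big(n^3(x-x_j)\big),\qquad u_n=\mu_n-\Delta y_n .$$

Where the cut-off varies, the rescaled $Y$ is $O(n^{-2})$ and its gradient is $O(n^{-1})$. Hence, for large $n$, $y_n$ is feasible and $|u_n|\le C_0$, with $C_0$ independent of $n$. The density $\mu_n$ is a nonnegative multiple of $\gamma(y_n)$, and it vanishes where $h(y_n)<0$. So $y_n\in\mathcal T(u_n)$. Moreover, $y_n\to0$ in $L^2$ and $\int u_n=\int\mu_n=4\pi e_4$.

Consider $J(y,u)=\|y\|_{L^2}^2$ on the closed, bounded and convex set

$$U_{ad}=\Big\{u\in L^2(E;\mathbb R^5)\ \Big|\ |u|\le C_0,\ \int_Eu=4\pi e_4\Big\}.$$

The infimum is $0$. Since $h(0)<0$, the state $y=0$ solves (1.1) only for $u=0$, which is not admissible. There is no optimal control.

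## 6 Conclusion

For symmetric linear elliptic systems in the plane, with pointwise constraints satisfying the Slater condition (H1), the Mosco continuity required in [1] can be replaced by the algebraic condition (H2). The operator may be semi-coercive, and no order structure is used. Theorem 3 shows that the threshold in (H2) cannot be moved in general, and Example 3 shows that the restriction to the plane is essential. Our results do not cover nonlinear operators or nonlocal constraint maps, both of which are allowed in [1]. We also leave open the case of equality in (H2), and interior constraints that reach a Neumann boundary.
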